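\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\K}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pf}{\par\noindent\textit{Proof.} }
\newcommand{\fin}{\hfill$\Box$\bigskip}

\begin{document}

\title{Stationary policies match finitely many integrable signed costs in transient and in discounted continuous-time Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} We study Markov decision processes in Borel spaces with a fixed initial distribution and finitely many total cost criteria. The costs may be unbounded from above and from below. Feinberg and Sonin showed that the occupation measure of a transient policy need not be generated by any stationary policy. We prove that its performance vector is. Namely, if a policy has a $\sigma$-finite state occupation measure, and the costs are absolutely integrable under it, then a single randomized stationary policy has exactly the same expected costs. No absorption, drift, continuity, compactness or Slater condition is imposed. The result covers every policy with integrable costs in a discounted continuous-time Markov decision process with stable rates, explosive or not. In discrete time it extends to non-transient policies, provided that one may stop in the states from which the total absolute cost can be made arbitrarily small. For a finite action space, this amounts to one switch between two stationary policies. Examples show that the result fails for countably many costs, and that stopping cannot be omitted without transience.
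\bigskip

\section{Introduction}
This paper concerns constrained Markov decision processes whose costs take both signs. We treat the discrete-time model (DTMDP) and the continuous-time model (CTMDP), both in Borel spaces. The question is whether, for a given initial distribution, everything that an arbitrary policy achieves with respect to finitely many total cost criteria can be achieved by one randomized stationary policy.

The standard approach is to disintegrate the occupation measure of the given policy with respect to its state marginal. In discrete time, the resulting stationary policy reproduces the occupation measure whenever that measure is finite, see \cite{Altman,Borkar,FR} and Lemma 2 of \cite{PZ24}. This covers discounted and absorbing models. It also underlies the finer results on deterministic policies and their mixtures in uniformly absorbing models \cite{DPR,FP}. The same construction works for discounted CTMDPs in which no policy is explosive \cite{GuoSong,PZ11}.

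Outside these classes, the construction only gives a smaller occupation measure. Feinberg and Sonin \cite{FS} found transient policies whose occupation measures are generated by no stationary policy. Similarly, in explosive CTMDPs, the reduction to Markov policies in \cite{FMS} yields an inequality between marginal distributions. An inequality is enough for minimizing nonnegative costs, and this case is well understood \cite{DHP,Fein12,GuoZhang}. It is of no use for costs of both signs. For such costs, constrained problems were studied in \cite{DG,DP13} by linear and convex programming. In particular, Dufour and Genadot \cite{DG} proved that stationary policies give the full optimal value, under hypotheses that include continuity-compactness and Slater conditions. For a single nonnegative reward to be maximized, the classical results are in \cite{Blackwell,Orkin,Ornstein}.

Guo, Piunovskiy and Zhang \cite{GPZ} met this difficulty in their study of discounted CTMDPs with a lower bounding function. Feinberg's reduction \cite{Fein04,Fein12} turns such a problem into a DTMDP that is not absorbing and has signed costs, and they pointed out the lack of a theory for constrained problems of this kind. They avoided the difficulty by a transformation that makes the costs nonnegative. This requires a second drift function, which keeps the transformed process from exploding.

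Our contribution is to settle the sufficiency of stationary policies for these non-absorbing models. We show that the obstruction of Feinberg and Sonin cannot be detected by finitely many integrable costs. For every transient policy, some stationary policy has exactly the same performance vector, and an occupation measure that is arbitrarily close in a weighted total variation norm. Nothing is assumed about the other policies of the model. In a discounted CTMDP every policy is transient, so the result needs no drift function at all. For arbitrary policies with integrable costs in an arbitrary Borel DTMDP, we show that the only further ingredient needed is the option to stop where the remaining absolute cost can be made arbitrarily small. To our knowledge, these results are new even for countable state spaces.

Section \ref{secModel} describes the models. Section \ref{secMain} contains the main statements, their proofs and two examples, and Section \ref{secConc} concludes. The reduction from continuous to discrete time is recalled in the appendix.

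\section{Model description and problem statement}\label{secModel}

Measurability is understood in the Borel sense, $0\cdot\infty:=0$, and $|\cdot|$ is the Euclidean norm. We write $I_F$ for the indicator of a set $F$, and $\mu(f):=\int f\,d\mu$.

In both models, the state space $S$ and the action space $A$ are nonempty Borel spaces. The set $\K=\{(x,a):a\in A(x)\}$ of admissible pairs is measurable and contains the graph of a measurable mapping from $S$ to $A$. An initial distribution $\gamma$ on $S$ is fixed. The state marginal of a measure $\mu$ on state-action pairs is denoted by $\hat\mu$. If $b$ is a $[0,\infty]$-valued measurable function with $\mu(b),\mu'(b)<\infty$, we put
\[
\|\mu-\mu'\|_b:=\sup\{|\mu(g)-\mu'(g)|:~g\mbox{ real-valued and measurable},~|g|\le b\}.
\]

The DTMDP is specified by a substochastic kernel $p(dy|x,a)$ on $S$ given $\K$. We write $pf(x,a):=\int_S f(y)p(dy|x,a)$. With probability $1-p(S|x,a)$ the process terminates, and all functions of the process are taken to be zero from then on. As in \cite{GPZ}, we speak of strategies in discrete time and of policies in continuous time. Strategies may be randomized and history-dependent.

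Under a strategy $\sigma$, let $\mu_n^\sigma$ be the subprobability law on $\K$ of the $n$th state-action pair $(X_n,A_n)$. The occupation measure is $\mu^\sigma:=\sum_{n\ge0}\mu^\sigma_n$. The measures $\mu_n=\mu_n^\sigma$ satisfy
\begin{equation}\label{flow}
\hat\mu_0=\gamma,\qquad \hat\mu_{n+1}(dy)=\int_\K p(dy|x,a)\mu_n(dx,da),\quad n\ge0.
\end{equation}
Conversely, each sequence satisfying (\ref{flow}) is generated by the Markov strategy obtained by disintegrating its terms \cite{DS}. Thus convex combinations of such sequences are generated by Markov strategies. So are the sequences produced by control rules that use auxiliary random variables.

A stationary strategy is a stochastic kernel $\sigma(da|x)$ concentrated on $A(x)$. We put $P_\sigma(dy|x):=\int p(dy|x,a)\sigma(da|x)$. Its occupation measure for a finite initial measure $\gamma'$ is
\[
\mu^\sigma_{\gamma'}(dx,da)=\sum_{n\ge0}\gamma'P_\sigma^n(dx)\,\sigma(da|x).
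\]

\begin{definition}
\begin{itemize}
\item[(a)] A strategy $\sigma$ is transient if $\hat\mu^\sigma$ is $\sigma$-finite.
\item[(b)] Add to each $A(x)$ an isolated action $\partial$, for which $p(S|x,\partial)=0$ and all costs vanish. A strategy of the enlarged model is called a strategy with stopping. It stops only in a set $Z$ if it never uses $\partial$ outside $Z$.
\end{itemize}
\end{definition}
For countable $S$, transience means that each state is visited a finite expected number of times. The unqualified term ``strategy'' refers to the original model.

The CTMDP is the same as in \cite{GPZ}. It is specified by a signed kernel $q(dy|x,a)$ on $S$ given $\K$ such that $\widetilde q(\Gamma|x,a):=q(\Gamma\setminus\{x\}|x,a)\ge0$. The rates are conservative and stable:
\[
q(S|x,a)=0,\qquad \bar q_x:=\sup_{a\in A(x)}q_x(a)<\infty,\quad\mbox{where }q_x(a):=\widetilde q(S|x,a).
\]
The controlled jump process $\xi_t$ is defined up to its explosion time $t_\infty\le\infty$, after which no cost is incurred. A policy is a predictable kernel $\pi(da|\omega,t)$ concentrated on $A(\xi_{t-})$. Under $\pi$, the jumps have the compensator $\int_A\widetilde q(dy|\xi_{t-},a)\pi(da|\omega,t)dt$, and this determines the law of the process \cite{Jacod}. A policy is stationary if $\pi(da|\omega,t)=\varphi(da|\xi_{t-})$ for a stochastic kernel $\varphi$.

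For a discount rate $\alpha\ge0$, the occupation measure of $\pi$ is the measure $\eta^\pi$ on $\K$ defined by
\[
\eta^\pi(f):=E^\pi_\gamma\left[\int_0^{t_\infty}e^{-\alpha t}\int_A f(\xi_t,a)\pi(da|\omega,t)dt\right].
\]
We call $\pi$ transient if $\hat\eta^\pi$ is $\sigma$-finite. If $\alpha>0$, then every policy is transient, because $\eta^\pi(\K)\le1/\alpha$.

Given measurable cost rates $c_0,\dots,c_N:\K\to(-\infty,\infty]$ and real constants $d_1,\dots,d_N$, the constrained problem is
\begin{equation}\label{problem}
\mbox{Minimize over $\pi$: }~\eta^\pi(c_0)\qquad\mbox{subject to }~\eta^\pi(c_j)\le d_j,\quad j=1,\dots,N.
\end{equation}
A policy is feasible if it satisfies the constraints. Its value is $\eta^\pi(c_0)$.

\section{Main statements and their proofs}\label{secMain}
\subsection{Statements and comments}

For a measurable function $b:\K\to[0,\infty]$, let
\[
Z_b:=\Big\{x\in S:~\inf_\sigma\EE_x^\sigma\Big[\sum_{n\ge0}b(X_n,A_n)\Big]=0\Big\},
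\]
where $\EE^\sigma_x$ is the expectation in the DTMDP started at $x$. We shall not need this set to be measurable.

\begin{theorem}\label{thmDT}
Let $C:\K\to\mathbb{R}^{N+1}$ and $b:\K\to[0,\infty]$ be measurable, with $|C|\le b$. Let $\sigma$ be a strategy with $\mu^\sigma(b)<\infty$, and let $\varepsilon>0$. Consider the following requirements on $\sigma^*$:
\begin{equation}\label{match}
\mu^{\sigma^*}(b)<\infty,\qquad \mu^{\sigma^*}(C)=\mu^\sigma(C),\qquad \|\mu^{\sigma^*}-\mu^\sigma\|_b\le\varepsilon.
\end{equation}
\begin{itemize}
\item[(a)] If $\sigma$ is transient, or if $Z_b=\emptyset$, then (\ref{match}) holds for some stationary strategy $\sigma^*$.
\item[(b)] In all cases, (\ref{match}) holds for some stationary strategy with stopping $\sigma^*$ that stops only in $Z_b$.
\item[(c)] Suppose that some stationary strategy $\sigma^0$ has zero total $b$-cost from every state of $Z_b$. Then (\ref{match}) holds for the strategy that acts as in (b) but, instead of stopping, switches to $\sigma^0$ forever.
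\end{itemize}
\end{theorem}

One can always take $b=|C|$. The assumption in (c) holds whenever the unconstrained problem with the nonnegative cost $b$ has a stationary optimal strategy. This is so if $A$ is finite \cite{Strauch}, and also in semicontinuous models with lower semicontinuous $b$, see Corollary 9.17.2 of \cite{BS}. In such models, one bit of memory therefore suffices for every absolutely convergent performance vector. Two-phase strategies of this type are familiar from finite multi-objective models \cite{EKVY}.

\begin{theorem}\label{thmCT}
Let $\pi$ be a policy for the CTMDP. Suppose that either $\alpha>0$, or $\alpha=0$ and $\pi$ is transient. Suppose also that $\eta^\pi(|c_i|)<\infty$ for $i=0,\dots,N$. Then there is a stationary policy $\varphi$ such that
\[
\eta^\varphi(|c_i|)<\infty\quad\mbox{and}\quad\eta^\varphi(c_i)=\eta^\pi(c_i),\qquad i=0,\dots,N.
\]
Given $\varepsilon>0$ and a measurable $g\ge0$ with $\eta^\pi(g)<\infty$, one can also arrange that $\eta^\varphi(g)<\infty$ and $\|\eta^\varphi-\eta^\pi\|_g\le\varepsilon$.
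\end{theorem}

\begin{corollary}\label{cor}
Let $\alpha>0$. Suppose that $\eta^\pi(c_i^-)<\infty$ for all $\pi$ and $i$, and that problem (\ref{problem}) has a feasible policy with a finite value. Then restricting (\ref{problem}) to stationary policies does not change its infimum. If (\ref{problem}) has an optimal policy, then it has a stationary optimal policy.
\end{corollary}
\pf Under a feasible policy with a finite value, all the $c_i$ are absolutely integrable. Apply Theorem \ref{thmCT}. \fin

For a fixed initial state, the assumption on $c_i^-$ holds if there is a lower bounding function, see Condition 2.1 and Lemma 2.1 of \cite{GPZ}. So the second drift function and the continuity-compactness conditions of \cite{GPZ} are not needed for the sufficiency of stationary policies in (\ref{problem}). Their remaining role there is to ensure that the infimum is attained, which we do not assert.

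The stationary policies above are randomized, and depend on $\gamma$ and on the costs. In general they differ from the disintegration of the given occupation measure, which can fail even for a constant cost rate, see Example \ref{exBD}.

\subsection{Proofs of the main statements}

The idea is to run the given strategy for a long time and then change to a stationary one. We show that a transient strategy of this form is always equivalent to a stationary strategy. The change causes a small error in the performance vector. In the directions in which that vector can be moved both ways, the error is removed by mixing. In the other directions it has to be exactly zero, and the stationary continuation is designed for this. Passing to a face of the performance set is a familiar step in multi-criteria problems, cf.\ \cite{FP}. Each lemma is stated at the point where it is used.
\bigskip

\par\noindent\textit{\underline{Proof of Theorem \ref{thmDT}}.} We first prove (b). Put
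\[
{\cal V}:=\{\mu^{\sigma'}(C):~\sigma'\mbox{ is a strategy with }\mu^{\sigma'}(b)<\infty\},\qquad v:=\mu^\sigma(C).
\]
The set ${\cal V}$ is convex. Hence
\[
W:=\{z\in\mathbb{R}^{N+1}:~v+\delta z\in{\cal V}\mbox{ and }v-\delta z\in{\cal V}\mbox{ for some }\delta>0\}
\]
is a linear subspace. Let $H$ be the orthogonal projection onto $W^\perp$.

If $W=\{0\}$, put $M:=1$ and $\sigma^1:=\sigma$. Otherwise, take a basis $z_1,\dots,z_k$ of $W$ with $v\pm z_i\in{\cal V}$. Put $M:=2k$, and take strategies $\sigma^1,\dots,\sigma^M$ with finite $b$-costs whose performance vectors are the points $v\pm z_i$. We write $\mu^j$ and $\mu^j_n$ for the measures associated with $\sigma^j$. Replace each $\mu^j_n$ by $(1-\delta)\mu^\sigma_n+\delta\mu^j_n$, and each $z_i$ by $\delta z_i$. For small $\delta>0$, this gives
\begin{equation}\label{close}
\|\mu^j-\mu^\sigma\|_b\le\varepsilon/2,\qquad j=1,\dots,M.
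\end{equation}

Let $\bar\sigma=\{\bar\sigma_n\}$ be a Markov strategy generating $\bar\mu_n:=M^{-1}\sum_j\mu_n^j$. Let $\bar\gamma_n$ be the state marginal of $\bar\mu_n$, and $\bar\mu:=\sum_n\bar\mu_n$. Then
\[
\bar\mu(b)<\infty,\qquad \bar\mu(C)=v,\qquad \mu^j_n\le M\bar\mu_n.
\]
Denote by $\EE_{n,x}$ the expectation for the process started in $x$ at time $n$ and controlled by $\bar\sigma_n,\bar\sigma_{n+1},\dots$. If the first action is prescribed to be $a$, we write $\EE_{n,x,a}$. Put
\[
B_n(x):=\EE_{n,x}\Big[\sum_{s\ge n}b(X_s,A_s)\Big].
\]
The first lemma says that the projected cost $HC$ telescopes along $\bar\sigma$, with a potential that does not depend on time.

\begin{lemma}\label{lemPot}
There is a measurable function $u:S\to W^\perp$ such that, for each $n$, we have $|u|\le B_n$ $\bar\gamma_n$-a.e., and $\bar\mu_n$ is concentrated on
\[
D:=\{(x,a)\in\K:~p|u|(x,a)<\infty,~HC(x,a)=u(x)-pu(x,a)\}.
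\]
Moreover, $\gamma(u)=Hv$.
\end{lemma}
\pf Let $Q(n,x,a):=\EE_{n,x,a}[\sum_{s\ge n}C(X_s,A_s)]$ if the corresponding expected $b$-cost is finite, and $Q(n,x,a):=0$ otherwise. Define a finite measure on triples $(n,x,a)$ by
\[
\Theta(\{n\}\times dx\times da):=2^{-n-1}\bar\mu_n(dx,da).
\]
We have
\begin{equation}\label{Qint}
\int|Q|\,d\Theta\le\int\EE_{n,x,a}\Big[\sum_{s\ge n}b(X_s,A_s)\Big]d\Theta\le\bar\mu(b).
\end{equation}
Let $\kappa(dn,da|x)$ be a conditional distribution of $(n,a)$ given $x$ under $\Theta$, chosen so that it charges only actions in $A(x)$. Put
\[
u(x):=\int HQ(n,x,a)\kappa(dn,da|x)
\]
where the integral converges absolutely, and $u(x):=0$ elsewhere.

Let $h(n,x,a)$ be measurable, with $|h|\le1$ and $\int h(n,x,a)\kappa(dn,da|x)=0$ for all $x$. Consider the following control rule. Draw a time $n$ with probability $2^{-n-1}$, and follow $\bar\sigma$ before that time. At time $n$, in state $x$, draw a tentative action $a$ from $\bar\sigma_n(\cdot|x)$.
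\begin{itemize}
\item With probability $1-h^-(n,x,a)$, apply $a$ and go on with $\bar\sigma$.
\item Otherwise discard $(n,a)$, and draw $(n',a')$ from the normalization of $h^+(n',x,a')\kappa(dn',da'|x)$. Apply $a'$, and go on with $\bar\sigma_{n'+1},\bar\sigma_{n'+2},\dots$.
\end{itemize}
Since $\int h^+d\kappa(\cdot|x)=\int h^-d\kappa(\cdot|x)$, the normalization is almost surely possible when it is needed. The discarded triple has the subprobability law $h^-\Theta$, and its replacement has the law $h^+\Theta$. By (\ref{Qint}), the rule has a finite $b$-cost, and its performance vector is $v+\int hQ\,d\Theta$. The same applies to $-h$. Therefore
\begin{equation}\label{inW}
\int hQ\,d\Theta\in W.
\end{equation}

Fix $\ell\in W^\perp$, and put $\Delta:=\ell\cdot(Q-u)$. Under $\Theta$, this function has zero conditional mean given $x$. Take
\[
h:=\tfrac12\Big(\operatorname{sign}\Delta-\int\operatorname{sign}\Delta\,d\kappa(\cdot|x)\Big).
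\]
Using (\ref{inW}), and then the vanishing conditional means of $h$ and of $\Delta$, we get
\[
0=\int h\,(\ell\cdot Q)\,d\Theta=\int h\Delta\,d\Theta=\tfrac12\int|\Delta|\,d\Theta.
\]
Letting $\ell$ run through a basis of $W^\perp$ shows that $HQ=u$ $\Theta$-a.e. Thus, under $\bar\sigma$, almost surely and for every $n$,
\[
u(X_n)=\EE\Big[\sum_{s\ge n}HC(X_s,A_s)\,\Big|\,X_0,A_0,\dots,X_n,A_n\Big].
\]
Conditioning on $X_n$ gives $|u(X_n)|\le B_n(X_n)$, so $u(X_n)$ is integrable. Comparing the identities for $n$ and $n+1$ shows that $\bar\mu_n$ is concentrated on $D$. Taking expectations for $n=0$ gives $\gamma(u)=Hv$. \fin

A strategy using only pairs in $D$ has the right $HC$-cost provided that $\EE|u(X_n)|\to0$. In the language of \cite{DubinsSavage}, it must be equalizing as well as conserving. Obtaining this with a stationary strategy is the difficulty in \cite{Orkin,Ornstein}, and here the strategy must also have a small $b$-cost. We construct it together with a drift function $R$. This function plays the role of the second drift function in \cite{GPZ}, but it is built from $\bar\sigma$ and serves one strategy only.

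\begin{lemma}\label{lemCont}
There exist a measurable set $Z\subseteq Z_b$, a stationary strategy with stopping $\tau$ that stops only in $Z$, and a measurable function $R:S\to[0,\infty]$ with $R\ge|u|$, such that the following hold.
\begin{itemize}
\item[(a)] $\bar\gamma_n(R)<\infty$ for each $n$, and $\bar\gamma_n(R)\to0$ as $n\to\infty$.
\item[(b)] If $\gamma'$ is a finite measure with $\gamma'(R)<\infty$, then $\hat\mu^\tau_{\gamma'}$ is $\sigma$-finite, and
\[
\mu^\tau_{\gamma'}(b)\le\gamma'(R),\qquad \mu^\tau_{\gamma'}(HC)=\gamma'(u).
\]
\end{itemize}
\end{lemma}
\pf Put
\[
\psi:=\max\{|u|,\inf_nB_n\},\qquad Z:=\{\psi=0\}\subseteq Z_b.
\]
By Lemma \ref{lemPot}, $\psi\le B_n$ $\bar\gamma_n$-a.e., so $\bar\gamma_n(\psi)\le\bar\mu(b)$. Since $\sum_n\bar\mu_n(b)$ converges, we can choose $1\le\theta_0\le\theta_1\le\dots$ with $\theta_n\to\infty$ and $\sum_n\theta_n\bar\mu_n(b)<\infty$. Define
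\[
r_n(x,a):=\begin{cases}\theta_nb(x,a)+2^{-n}\psi(x),&\mbox{if }(x,a)\in D\mbox{ and }\psi(x)\le B_n(x);\\ \infty,&\mbox{otherwise,}\end{cases}
\]
and
\[
R_n(x):=\EE_{n,x}\Big[\sum_{s\ge n}r_s(X_s,A_s)\Big],\qquad R:=\inf_nR_n.
\]
The series $\sum_s\bar\mu_s(r_s)$ converges, and $\bar\gamma_n(R)\le\bar\gamma_n(R_n)=\sum_{s\ge n}\bar\mu_s(r_s)$. This proves (a).

We have $R_n\ge\theta_nB_n$, and $R_n(x)<\infty$ forces $\psi(x)\le B_n(x)$. Hence
\begin{equation}\label{coercive}
R_n\ge\theta_n\psi\quad\mbox{on }S,
\end{equation}
and in particular $R\ge\psi\ge|u|$. Let $S_1:=\{R<\infty\}\setminus Z$. For $x\in S_1$, (\ref{coercive}) shows that $R_n(x)\to\infty$, so the infimum defining $R(x)$ is attained. Let $n(x)$ be the least minimizer, which is a measurable function on $S_1$. Define
\[
\tau(\cdot|x):=\bar\sigma_{n(x)}(\cdot|x),\qquad x\in S_1.
\]
On $Z$, let $\tau$ stop with probability one. On the rest of $S$, let $\tau:=\bar\sigma_0$.

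Put $r(x):=\int r_{n(x)}(x,a)\tau(da|x)$ on $S_1$, and $r:=0$ elsewhere. Then
\begin{equation}\label{drift}
r+P_\tau R\le R\quad\mbox{on }S.
\end{equation}
On $S_1$ this follows from $R_n(x)=\int(r_n+pR_{n+1})(x,a)\bar\sigma_n(da|x)$ with $n=n(x)$, and $R_{n+1}\ge R$. On $Z$ the left side is zero, and elsewhere the right side is infinite.

Let $\gamma'(R)<\infty$, and put $\gamma'_s:=\gamma'P_\tau^s$. Iterating (\ref{drift}) gives
\begin{equation}\label{bounds}
\sup_s\gamma'_s(R)\le\gamma'(R),\qquad\sum_{s\ge0}\gamma'_s(r)\le\gamma'(R).
\end{equation}
So each $\gamma'_s$ is concentrated on $S_1\cup Z$, and $\mu^\tau_{\gamma'}(b)\le\gamma'(R)$. The measure $\sum_s\gamma'_s$ is $\sigma$-finite on $S_1$, because $r(x)\ge2^{-n(x)}\psi(x)>0$ there. It is finite on $Z$, which is visited at most once.

Fix an integer $l\ge0$. At points of $S_1$ with $n(x)\le l$ we have $\psi\le2^lr$. At the other points of $S_1$, (\ref{coercive}) gives $\psi\le R/\theta_l$. Hence
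\[
\gamma'_s(\psi)\le2^l\gamma'_s(r)+\gamma'(R)/\theta_l.
\]
Let $s\to\infty$, using (\ref{bounds}), and then let $l\to\infty$. We obtain $\gamma'_s(|u|)\to0$.

For $x\in S_1$ we have $r(x)<\infty$, so $\tau(\cdot|x)$ uses only pairs in $D$. On $Z$, we have $u=0$ and $\tau$ stops. In both cases, $\int HC(x,a)\tau(da|x)=u(x)-P_\tau u(x)$. Since $|u|\le R$, we may integrate this identity with respect to $\gamma'_s$. Summing over $s$ gives
\[
\mu^\tau_{\gamma'}(HC)=\sum_{s\ge0}\big(\gamma'_s(u)-\gamma'_{s+1}(u)\big)=\gamma'(u).
\]
This proves (b). \fin

Call a Markov strategy, with or without stopping, ultimately stationary if it uses one and the same kernel from some deterministic time on.

\begin{lemma}\label{lemUlt}
Some transient, ultimately stationary strategy with stopping satisfies (\ref{match}) and stops only in $Z$.
\end{lemma}
\pf For $T\ge1$, follow $\sigma^j$ before time $T$, and $\tau$ from then on. With $\gamma^j_T:=\hat\mu^j_T$, the occupation measure is
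\[
\mu^{j,T}=\sum_{n<T}\mu^j_n+\mu^\tau_{\gamma^j_T}.
\]
Since $\gamma_T^j\le M\bar\gamma_T$, Lemma \ref{lemCont} shows that the state marginal of $\mu^{j,T}$ is $\sigma$-finite, and that
\begin{equation}\label{trunc}
\|\mu^{j,T}-\mu^j\|_b\le\sum_{n\ge T}\mu^j_n(b)+M\bar\gamma_T(R)\longrightarrow0\quad\mbox{as }T\to\infty.
\end{equation}
Put $v^{j,T}:=\mu^{j,T}(C)$. The measures $\mu_n^j\le M\bar\mu_n$ are concentrated on $D$, and $u$ is integrable with respect to their marginals. So Lemmas \ref{lemPot} and \ref{lemCont} give
\[
Hv^{j,T}=\big(\gamma(u)-\gamma^j_T(u)\big)+\gamma^j_T(u)=Hv.
\]
That is, $v^{j,T}\in v+W$ for every $j$ and $T$.

We claim that $v$ lies in the convex hull of $v^{1,T},\dots,v^{M,T}$ for all large $T$. This is clear if $W=\{0\}$. Otherwise, suppose that it fails for infinitely many $T$. For each such $T$, separation within $v+W$ gives a unit vector $\ell_T\in W$ with $\ell_T\cdot(v^{j,T}-v)\ge0$ for all $j$. By (\ref{trunc}), a limit point $\ell$ of these vectors satisfies $\ell\cdot(\pm z_i)\ge0$ for all $i$. This is impossible for a unit vector in $W$, and the claim follows.

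Fix $T$ so large that the claim holds and the left side of (\ref{trunc}) is at most $\varepsilon/2$ for all $j$. Write $v=\sum_j\beta_jv^{j,T}$ as a convex combination. Then $\sum_j\beta_j\mu^{j,T}$ is the occupation measure of a Markov strategy with stopping that does not stop before time $T$ and uses $\tau$ from then on. It is transient, and it satisfies (\ref{match}) by (\ref{close}). \fin

It remains to remove the dependence on time. The next lemma shows that the phenomenon of \cite{FS} does not occur for ultimately stationary strategies. Its proof uses an energy identity with cutoff functions, as in the usual proofs of Liouville theorems.

\begin{lemma}\label{lemGlue}
In any DTMDP, let $\mu$ be the occupation measure of a transient, ultimately stationary strategy. Let $\sigma^*$ be a stationary strategy such that $\mu(dx,da)=\hat\mu(dx)\sigma^*(da|x)$. Then $\mu^{\sigma^*}=\mu$.
\end{lemma}
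\pf Put $m:=\hat\mu$, $P:=P_{\sigma^*}$ and $m^*:=\sum_n\gamma P^n$. By (\ref{flow}), $m=\gamma+mP$, and iterating gives $m^*\le m$. Also $m^*=\gamma+m^*P$. As $m$ is $\sigma$-finite, we can write $m^*=(1-h)m$ with a measurable function $h:S\to[0,1]$. We must show that $h=0$ $m$-a.e.

Let $\Lambda(dx,dy):=m(dx)P(dy|x)$. For every $m$-integrable $f\ge0$, the equation for $m$ and its difference with the equation for $m^*$ read
\begin{equation}\label{two}
m(f)=\gamma(f)+\int f(y)\,\Lambda(dx,dy),\qquad m(hf)=\int h(x)f(y)\,\Lambda(dx,dy).
\end{equation}
For measurable $\chi:S\to[0,1]$, define
\[
{\cal E}(\chi):=\gamma(\chi h^2)+\int\chi(y)\big(h(y)-h(x)\big)^2\Lambda(dx,dy).
\]
Suppose $m(\chi)<\infty$. Expand the square, and use the first equality in (\ref{two}) with $f=\chi h^2$ and the second with $f=\chi h$. All the terms are finite, and we obtain
\begin{equation}\label{energy}
{\cal E}(\chi)=m(\chi h^2)-2m(\chi h^2)+m(h^2P\chi)=\int h(x)^2\big(p\chi(x,a)-\chi(x)\big)\mu(dx,da).
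\end{equation}

Let the given strategy use the kernel $\tau$ from time $T$ on, and let $\gamma_T$ be the law of $X_T$ on $S$. Then
\[
\mu(dx,da)=\mu'(dx,da)+m''(dx)\tau(da|x),\qquad m'':=\sum_{s\ge0}\gamma_TP_\tau^s,
\]
where $\mu'$ is a finite measure. Take a measurable set $F$ with $m(F)<\infty$, and an integer $l\ge1$. Let $\chi(x)$ be the probability that the process started at $x$ under $\tau$ visits $F$ at one of the times $0,\dots,l-1$. Then
\[
I_F\le\chi\le\min\Big\{1,\sum_{s<l}P_\tau^sI_F\Big\}.
\]
Since $m''P_\tau^s\le m''$ and $\mu'$ is finite, it follows that $m(\chi)<\infty$. The function $P_\tau\chi$ is the probability of a visit to $F$ at one of the times $1,\dots,l$, so
\[
P_\tau\chi-\chi\le P_\tau^lI_F.
\]
For every action we also have $p\chi-\chi\le1-I_F$. Applying these two bounds to the two parts of $\mu$ in (\ref{energy}) yields
\[
{\cal E}(I_F)\le{\cal E}(\chi)\le\hat\mu'(S\setminus F)+\sum_{s\ge l}\gamma_TP_\tau^s(F).
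\]
The last term is a tail of the convergent series $m''(F)$. Let $l\to\infty$, and then let $F$ increase to $S$. We get ${\cal E}(1)=0$.

Thus $h=0$ $\gamma$-a.e., and $h(y)=h(x)$ for $\Lambda$-almost all $(x,y)$. Now $\Lambda$ is the sum over $n$ of the laws of $(X_n,X_{n+1})$ on $S\times S$ under the given strategy. By induction, $h(X_n)=0$ almost surely under that strategy, for every $n$. Hence $m(h)=0$. \fin

Let $\mu$ be the occupation measure from Lemma \ref{lemUlt}. Its state marginal is $\sigma$-finite, and it does not charge $(S\setminus Z)\times\{\partial\}$. So it has a disintegration $\sigma^*$ that is a stationary strategy with stopping and stops only in $Z$. By Lemma \ref{lemGlue}, applied to the enlarged model, $\mu^{\sigma^*}=\mu$. This proves part (b) of the theorem.

If $Z_b=\emptyset$, then (a) is a special case of (b). If $\sigma$ is transient, choose a strictly positive measurable function $f$ on $S$ with $\hat\mu^\sigma(f)<\infty$. Then $Z_{b+f}=\emptyset$, and (a) follows from (b) with $b(x,a)+f(x)$ in place of $b(x,a)$. Finally, the switch in (c) adds to the occupation measure on $\K$ only a measure concentrated on $\{b=0\}$, which does not affect (\ref{match}). \fin

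\par\noindent\textit{\underline{Proof of Theorem \ref{thmCT}}.} Let $\lambda$ and $p$ be as in the appendix. By Lemma \ref{lemRed}(a), there is a strategy $\sigma$ with $\mu^\sigma=\lambda\eta^\pi$. Since $\pi$ is transient, there is a strictly positive measurable function $f$ on $S$ with $\hat\eta^\pi(f)<\infty$. Put
\[
C_i:=\frac{c_iI_{\{c_i<\infty\}}}{\lambda},\qquad b:=\frac{f+g+\sum_{i=0}^N|c_i|}{\lambda}.
\]
Then $|C|\le b$ and $\mu^\sigma(b)<\infty$. Also $b(x,a)\ge f(x)/(\alpha+1+\bar q_x)>0$ for all $a\in A(x)$, so $Z_b=\emptyset$. Theorem \ref{thmDT}(a) gives a stationary strategy $\sigma^*$ satisfying (\ref{match}). By Lemma \ref{lemRed}(b), $\mu^{\sigma^*}=\lambda\eta^\varphi$ for a stationary policy $\varphi$. The functions $g$ and $c_i$ are then integrable under both $\eta^\pi$ and $\eta^\varphi$. In particular, the sets $\{c_i=\infty\}$ are null for both measures, and (\ref{match}) gives all the assertions. \fin

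\subsection{Examples}

The first example is a continuous-time instance of the phenomenon found in \cite{FS}. It shows that the number of costs in our theorems must be finite.

\begin{example}\label{exBD}\rm
Let $S=\{0,1,\dots\}$, $A(0)=\{1\}$, and $A(k)=\{-1,1\}$ for $k\ge1$. Under action $a$, the process jumps from $k$ to $k+a$ at rate $4^{k+3}$. The initial state is $0$, and $\alpha=1$. Regard discounting as killing at an independent exponential time of mean one. Then $\eta^\pi(\K)$ is the probability of being killed before explosion.

Let $\pi$ treat the edges $\{k,k+1\}$, $k=0,1,\dots$, in turn, moving back and forth along each edge until it has been crossed upwards $2^{k+2}$ times. There are fewer than $2^{k+3}$ sojourns at $k$. So
\[
\eta^\pi(\K)\le\sum_{k\ge0}2^{k+3}4^{-k-3}=\tfrac14.
\]
Let $U_k$ and $D_k$ be the expected numbers of upward and downward crossings of $\{k,k+1\}$ before killing. They are finite and are determined by $\eta^\pi$. We have $U_k\ge\frac34\,2^{k+2}\ge2^{k+1}$ and $D_k\ge U_k-1$.

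Suppose that $\eta^\varphi=\eta^\pi$ for a stationary policy $\varphi$. By the strong Markov property, the probability under $\varphi$ of reaching $k$ from $k+1$ before killing is $D_k/U_k\ge1-2^{-k-1}$. So the probability of reaching $0$ and being killed there is bounded away from zero, uniformly in the starting state. By L\'evy's zero-one law, the process is almost surely killed before explosion. Then $\eta^\varphi(\K)=1$, a contradiction.

Thus no stationary policy matches $\pi$ for all the countably many cost rates $I_{\{(k,a)\}}$. The policy obtained by disintegrating $\eta^\pi$ has an occupation measure at most $\eta^\pi$, by Lemma \ref{lemRed} and the first step of the proof of Lemma \ref{lemGlue}. It is therefore strictly worse than $\pi$ for the cost rate $c\equiv-1$.
\end{example}

The second example consists of two standard one-state models. They show what can happen without transience.

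\begin{example}\rm
Let $S=\{0\}$. Suppose first that there are two actions: one keeps the process in place at no cost, and the other terminates it at cost $1$. A stationary strategy has total cost $0$ or $1$, whereas a mixture attains $1/2$. So stopping cannot be omitted from Theorem \ref{thmDT}(b).

Next let $A=\{1,2,\dots\}$, and let action $a$ keep the process in place at cost $2^{-a}$. Using the actions $1,2,\dots$ in turn costs $1$. Every strategy that switches at most once between two stationary strategies has infinite cost. So the assumption in Theorem \ref{thmDT}(c) cannot be omitted.
\end{example}

\section{Conclusion}\label{secConc}
For a fixed initial distribution and finitely many integrable costs, we showed that each transient policy has the same performance vector as some randomized stationary policy. This holds in discrete and in continuous time, and applies in particular to discounted CTMDPs with explosion. The usual absorption and drift conditions serve to reproduce the entire occupation measure, which is more than a problem with finitely many constraints requires. In discrete time, non-transient strategies need only the additional option of stopping where the remaining absolute cost can be made arbitrarily small.

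\appendix
\section{Appendix}

We recall Feinberg's reduction \cite{Fein04,Fein12}, with a short proof. Fictitious Poisson jumps are added so that $\alpha=0$ is covered too, cf.\ \cite{Piun15}. For the given CTMDP, put
\[
\lambda(x,a):=\alpha+1+q_x(a),\qquad p(dy|x,a):=\frac{\widetilde q(dy|x,a)+\delta_x(dy)}{\lambda(x,a)},
\]
where $\delta_x$ is the Dirac measure at $x$. Consider the DTMDP with this kernel $p$.

\begin{lemma}\label{lemRed}
\begin{itemize}
\item[(a)] For each policy $\pi$, there is a strategy $\sigma$ with $\mu^\sigma=\lambda\eta^\pi$.
\item[(b)] For each stationary strategy $\sigma$, we have $\mu^\sigma=\lambda\eta^\varphi$, where $\varphi(da|x)$ is the normalization of $\sigma(da|x)/\lambda(x,a)$.
\end{itemize}
\end{lemma}
\pf Adjoin an independent Poisson process of rate one, and regard its points as jumps from the current state to itself. Let $0=s_0<s_1<\dots$ be the combined jump times, and $y_n:=\xi_{s_n}$. The $s_n$ are finite and increase to $t_\infty$. The combined point process has the compensator $\int_A\lambda(\xi_{t-},a)p(dy|\xi_{t-},a)\pi(da|\omega,t)dt$.

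On $(s_n,s_{n+1}]$, the policy is given by a kernel $\pi_n(da|s)$, $s=t-s_n$, determined by the history up to $s_n$. Put
\[
L_n(s):=\int_0^s\int_A\lambda(y_n,a)\pi_n(da|t)dt,\qquad \gamma_n(f):=E_\gamma^\pi[e^{-\alpha s_n}f(y_n)].
\]
By Jacod's formula \cite{Jacod}, the conditional law of $(s_{n+1}-s_n,y_{n+1})$ given that history is
\begin{equation}\label{jacod}
e^{\alpha s-L_n(s)}\int_A\lambda(y_n,a)p(dy|y_n,a)\pi_n(da|s)\,ds.
\end{equation}
In particular, $s_{n+1}-s_n>s$ with conditional probability $e^{\alpha s-L_n(s)}$. Hence $\lambda\eta^\pi=\sum_n\mu_n$, where
\[
\mu_n(f):=E^\pi_\gamma\left[e^{-\alpha s_n}\int_0^\infty e^{-L_n(s)}\int_A\lambda(y_n,a)f(y_n,a)\pi_n(da|s)\,ds\right].
\]
The function $L_n$ is finite and tends to infinity, so $\hat\mu_n=\gamma_n$. By (\ref{jacod}), $\gamma_{n+1}(f)=\mu_n(pf)$. Thus $\{\mu_n\}$ satisfies (\ref{flow}), which proves (a).

For the stationary policy $\varphi$ in (b), the same formula gives
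\[
\mu_n(dx,da)=\gamma_n(dx)\frac{\lambda(x,a)\varphi(da|x)}{\int_A\lambda(x,a')\varphi(da'|x)}=\gamma_n(dx)\sigma(da|x).
\]
So $\mu_n=\mu^\sigma_n$ for all $n$, which proves (b). \fin

\end{document}
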